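# Switching Among Several Predictors in Online Interval Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online interval scheduling with irrevocable decisions, where the goal is to maximize the total accepted length. For a single predictor, Antoniadis, Shahheidar, Shahkarami and Soltani found no advantage in predicting the whole instance over predicting one accept/reject bit per interval. We ask whether this remains true for $m$ predictors, an unknown one of which is accurate.

It does not, and we determine the optimal additive loss exactly in both models. Let $k$ be the maximum interval length. With binary predictions, the loss is $2(m-1)k$ for deterministic algorithms and $2(H_m-1)k$ for randomized ones, where $H_m$ is the harmonic number. With full predictions, it is $k\log_2 m$ and $\frac k2\log_2 m$ when $m$ is a power of two, and we give the exact values for all $m$. These results hold even if all lengths are nearly equal and all bits are announced in advance. We also make the algorithms robust and give a smooth variant.

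## 1 Introduction

In online interval scheduling, requests for a single resource arrive in order of their starting times. Each must be accepted or rejected on the spot, accepted requests may not overlap, and the aim is to keep the resource busy for as long as possible. Even randomized algorithms have no constant competitive ratio [14], which makes the problem a natural candidate for learning-augmented algorithms.

Antoniadis et al. [1] consider two kinds of prediction. A *binary* prediction says whether each interval should be accepted, and a *full* prediction describes the entire instance in advance. Their Trust-and-Switch framework follows a binary prediction until it is provably wrong, and then hands over to a classical algorithm. Their lower bounds apply to full predictions too, and they conclude that neither the extra detail nor its early delivery improves the guarantees.

That framework has only one predictor to give up on. A scheduler with several forecasts would rather move on to the next one. This raises our question: *if one of $m$ predictors is accurate, what does it cost not to know which, and are the two kinds of prediction still equally useful?*

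### 1.1 Our Results and Techniques

The *loss* of an algorithm is $|\mathrm{Opt}|-|\mathrm{Alg}|$. Suppose that lengths lie in $[k/\Delta,k]$ and that one of $m$ predictors is accurate. For every $\Delta>1$, the optimal worst-case loss is as follows.

| | Deterministic | Randomized |
|---|---|---|
| Binary predictions | $2(m-1)k$ (Theorems 1, 2) | $2(H_m-1)k$ (Theorems 6, 7) |
| Full predictions | $\Lambda(m)k$ (Theorems 3, 4) | $\rho(m)k$ (Theorem 5) |

Here $\Lambda$ is the linear interpolation of $\log_2$ between powers of two. The function $\rho$ is given by an explicit recursion and satisfies $\frac12\Lambda(m)\le\rho(m)\le\frac12\log_2m$. Thus the two models are exponentially far apart for deterministic algorithms, and a constant factor apart for randomized ones. For $\Delta=1$ all four values are zero, since Greedy is then optimal.

**The Trust-in-Turn Framework.** We turn the test of [1] into an online lower bound on each predictor's error, and show that changing predictors costs at most $2k$. If some predictor is promised to lose at most $\eta$, the framework loses at most $m\eta+2(m-1)k$. This is optimal for every $\eta$ and $m\ge2$.

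**Lower Bounds.** We construct $m$ interlocking optimal schedules. Leaving the chosen one is slightly costly, while staying on it risks a loss of almost $2k$ that harms no other predictor. The bits are fixed: predictor $i$ marks the intervals whose index is $i$ modulo $m$. So receiving the bits early does not close the gap.

**The Plan-and-Switch Framework.** With full predictions, the algorithm knows where the forecasts diverge. We show that it can reach such a point with a schedule that splits the risk of $2k$ between the branches.

**Robustness and Smoothness.** Each of the four algorithms can be combined with any $\theta$-competitive algorithm. If its entry in the table is $\lambda$, it keeps that guarantee and satisfies
$$|\mathrm{Opt}|\le\max\{\theta,2\}\,|\mathrm{Alg}|+\lambda+k$$
on all inputs. For $m=1$ the additive term is $k$, which is optimal. Previously this bound was known for two-value instances, while the general bound was $\theta|\mathrm{Alg}|+2k$ [1]. We also give a randomized algorithm whose loss degrades smoothly with the unknown error of the best predictor.

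### 1.2 Related Work

**Online Interval Scheduling with Predictions.** The problem without predictions is due to Lipton and Tomkins [14]. Our model, both prediction settings and the refutation test come from [1]. Boyar et al. [5] study unit weights with a predicted input. Karavasilis [13] and Han [11] study binary predictions under arbitrary arrival order, mainly with revocable acceptances. All of these works use one predictor.

**Multiple Predictors.** Several predictors have been considered for rent-or-buy [10], paging [8], load balancing and non-clairvoyant scheduling [6], and metrical task systems [2]. Closest to us are Eliáš et al. [7], who are given $m$ candidate instances, one of them correct. For caching, they use halving [15] to obtain an additive regret of $\log m$ times the cache size, which is tight up to a constant factor. We know of no earlier bounds for interval scheduling with several predictors.

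**Online Learning.** The growth rates $m$ and $H_m$, and the coupon-collector argument of Section 5.3, are familiar from uniform task systems [4]. The recursion for $\Lambda$ appears, up to scaling, in randomized mistake bounds [9]. Our smooth algorithm uses the perturbed leader of Kalai and Vempala [12], and guarantees of that form go back to Blum and Burch [3].

## 2 Preliminaries

An instance is a sequence of nonempty intervals $I_j=[r_j,d_j)$ with $0\le r_1\le\dots\le r_n$, presented one at a time. Repeated intervals are allowed. We write $\mathcal I_j$ for the first $j$ intervals and set $r_0=0$.

A *schedule* $S$ is a set of pairwise disjoint intervals. Its total length is $|S|$ and its last deadline is $e(S)$, with $e(\emptyset)=0$. The optimal value on $\mathcal I_j$ is $\mathrm{Opt}_j$. All lengths, actual or predicted, are at most $k$. Our algorithms do not need to know $k$.

**Observation 1.**

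- (a) Removing the last interval of a schedule in $\mathcal I_j$ costs at most $k$ and leaves a schedule that ends by $r_j$.
- (b) Pairwise disjoint intervals released in $[s,t)$ have total length at most $t-s+k$.

**Prediction Setup.** There are $m$ predictors, all of the same kind.

- A *binary* predictor $i$ marks some of the intervals as they arrive. It is *accurate* if the marked intervals form an optimal schedule. Let $P^i$ be the schedule obtained by accepting each marked interval that fits, and let $P^i_j=P^i\cap\mathcal I_j$. The *error* is $\eta_i=|\mathrm{Opt}|-|P^i|$, which is the error of [1] before division by $|\mathrm{Opt}|$. Let $\eta^*=\min_i\eta_i$.
- A *full* predictor announces an instance in advance. It is *accurate* if this is the actual instance.

**Performance Metrics.** A classical algorithm is $\theta$-competitive if $|\mathrm{Opt}|\le\theta|\mathrm{Alg}|$ on every instance. For randomized algorithms we take expectations, with the instance and the predictions fixed independently of the coins.

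## 3 Warm-up: Trust-in-Turn Framework

We begin with binary predictions. For $1\le j\le n$, let $t^i_j=\max\{r_j,e(P^i_j)\}$, and define the *deficit* of predictor $i$ by
$$D_i(j)=\max\{|O|: O\subseteq\mathcal I_j\text{ is a schedule},\ e(O)\le t^i_j\}-|P^i_j|.$$
It can be computed when $I_j$ arrives. The optimality test of [1] asks whether it is positive. We set $D_i(0)=0$ and $D_i(n+1)=\eta_i$.

**Lemma 1.** *For $0\le j\le n$, we have $|P^i_j|+D_i(j)\le\mathrm{Opt}_j$ and $D_i(j)\le D_i(j+1)$.*

*Proof.* The first claim is immediate and gives $D_i(n)\le\eta_i$. Taking $O=P^i_1$ gives $D_i(1)\ge0$.

For $1\le j<n$, let $O$ attain the maximum at step $j$. If $I_{j+1}\notin P^i$, then $O$ is still admissible at step $j+1$. Otherwise $t^i_j\le r_{j+1}$, so $O\cup\{I_{j+1}\}$ is admissible. In neither case does the deficit decrease. ∎

**Framework Trust-in-Turn.** Step $j$ is *free* if the algorithm's current schedule ends by $r_j$. At each free step, a rule based on the deficits selects a predictor $i$, and the algorithm accepts $I_j$ if and only if $I_j\in P^i$. At all other steps it rejects.

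For the analysis, we also apply the rule at a fictitious free step $n+1$. A *phase* begins at step 1 and at each free step where the selection changes.

**Lemma 2.** *Suppose there are $q$ phases, and phase $h$ selects predictor $i_h$, begins at step $a_h$ and has last free step $j_h$. Then the loss is at most*
$$2k(q-1)+\sum_{h=1}^q\big(D_{i_h}(j_h)-D_{i_h}(a_h-1)\big).$$

*Proof.* Fix a phase, drop the indices $h$ and $i_h$, and let $b$ be its last step. The phase begins at a free step and $P$ is a schedule. Hence every interval of $P$ in the phase arrives at a free step, and the algorithm accepts exactly these intervals. Let $g$ be their total length.

Suppose first that this is not the last phase. We claim that
$$\mathrm{Opt}_b\le|P_j|+D(j)+2k.$$
Let $O$ be optimal for $\mathcal I_b$.

- **Case 1: $O\subseteq\mathcal I_j$.** Observation 1(a) gives $|O|\le|P_j|+D(j)+k$.
- **Case 2: $O\not\subseteq\mathcal I_j$.** Step $j$ is free and steps $j+1,\dots,b$ are not. So $I_j$ was accepted, $t_j=d_j$, and $I_{j+1},\dots,I_b$ are released in $[r_j,d_j)$. Since $O$ contains one of them, $O\cap\mathcal I_j$ ends before $d_j$ and has value at most $|P_j|+D(j)$. The rest of $O$ has value at most $2k$ by Observation 1(b).

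By Lemma 1, $|P_j|=|P_{a-1}|+g\le\mathrm{Opt}_{a-1}-D(a-1)+g$. Therefore
$$\mathrm{Opt}_b-\mathrm{Opt}_{a-1}-g\le D(j)-D(a-1)+2k.$$
In the last phase we use $\mathrm{Opt}_n=|P_n|+D(n+1)$ instead of the claim. This gives the same inequality with $b=n$ and without the term $2k$. Summing over the phases proves the lemma. ∎

**Theorem 1.** *Let the rule select the smallest $i$ with $D_i(j)\le\eta$. If $\eta^*\le\eta$, the loss is at most $m\eta+2(m-1)k$.*

*Proof.* By Lemma 1, such an index always exists and never decreases. So $q\le m$, and each term of the sum in Lemma 2 is at most $\eta$. ∎

We next add robustness. Suppose an algorithm $\mathcal A$ has produced a schedule $S$ on $\mathcal I_s$. To *fall back after step $s$* means to pass all later intervals released at or after $e(S)$ to a $\theta$-competitive algorithm, and to reject the others.

**Lemma 3.** *Suppose the input up to step $s$ can be extended to an input $\mathcal J$ on which $\mathcal A$ loses at most $\lambda$. Then falling back after step $s$ gives*
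$$|\mathrm{Opt}|\le\max\{\theta,2\}\,|\mathrm{Alg}|+\lambda+k.$$
*This also holds in expectation if $s$ and $\mathcal J$ do not depend on the coins.*

*Proof.* Any schedule in $\mathcal I_s$ that ends by $\max\{r_s,e(S)\}$ is compatible with everything that $\mathcal A$ accepts on $\mathcal J$ after step $s$. Its value is therefore at most $|S|+\lambda$.

Split the actual optimum into its part $O_1$ in $\mathcal I_s$, the later intervals $O_2$ released before $e(S)$, and the rest $O_3$. We have $|O_3|\le\theta(|\mathrm{Alg}|-|S|)$.

If $O_2=\emptyset$, Observation 1(a) gives $|O_1|\le|S|+\lambda+k$. Otherwise $O_1$ ends before $e(S)$, so $|O_1|\le|S|+\lambda$. In that case $|O_2|\le e(S)-r_s+k\le|S|+k$, because the last interval of $S$ was released by $r_s$. Either way, $|O_1|+|O_2|\le2|S|+\lambda+k$, and the bound follows.

For randomized algorithms, condition on the coins of $\mathcal A$, use its realized loss on $\mathcal J$, and average. ∎

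**Proposition 1.** *Suppose $\mathcal A$ loses at most $\lambda$ whenever $\eta^*=0$. If it falls back after the last step at which some deficit is zero, it keeps this guarantee and satisfies the bound of Lemma 3 on every input.*

*Proof.* By Lemma 1, this step $s$ is recognized when $I_{s+1}$ arrives, and nothing changes if $\eta^*=0$. Let $D_i(s)=0$. Extend $\mathcal I_s$ by the interval $[t^i_s,t^i_s+k)$, marked by predictor $i$, who then obtains $|P^i_s|+k$. Every schedule in the extension ends by $t^i_s$ once its last interval is removed, so this value is optimal. Lemma 3 applies. ∎

For $m=1$ we may take $\lambda=0$, and the additive term $k$ cannot be reduced for any multiplicative factor. Indeed, as in the lower bound of [1], a 1-consistent algorithm must reject an unmarked first interval $[0,k)$, since marked intervals $[0,k-\varepsilon)$ and $[k-\varepsilon,2k-\varepsilon)$ may follow. The instance may instead end there.

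### 3.1 Tightness

Fix $m\ge2$ and an integer $N\ge3$, and put
$$u=2m+2,\qquad L=Nu,\qquad T=(N+1)L=N(L+u).$$
Our instances are sequences of *blocks* that occupy disjoint time ranges. A block has a *target* $i\in\{1,\dots,m\}$ and consists of a core and a tail.

**The Core.** There are $m$ *tracks*. Track $h$ is obtained by cutting $[0,T)$ at the points

- $L+2h,\ 2L,\ 3L,\dots,NL$ if $h\le i$, giving $N+1$ pieces;
- $L+2h,\ 2(L+u),\ 3(L+u),\dots,(N-1)(L+u)$ if $h>i$, giving $N$ pieces.

In track $i$ only, we then move pieces $2,\dots,N$ to the right by 1, and move the last piece to
$$Z=[T-1,\ T+L-1).$$

We present the first pieces of tracks $1,\dots,m$, then the second pieces, and so on, ending with $Z$. This respects release times, because $L+2m+1\le2L$ and $(a-1)L+1\le(a-1)(L+u)\le aL$ for $3\le a\le N$. The core has $mN+i$ intervals, and the first $m$ do not depend on $i$.

**The Tail.** Tail intervals are assigned to the tracks by continuing the cyclic order. There are three tails, each with a *damage* $\gamma$.

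- The *empty* tail has $\gamma=0$.
- The *trap* consists of $m$ copies of $[T,T+L-2)$, followed by $m$ copies of $[T+L-2,T+2L-2)$. It has $\gamma=2L-2$.
- The *nudge* of size $z\in(0,1]$ consists of $m-1$ copies of $[T,T+L)$, followed by $[T+L-1,T+2L-1-z)$, which falls to track $i$. It has $\gamma=z$.

**Lemma 4.** *In a block with target $i$ and damage $\gamma$, the following hold.*

1. *Every track other than $i$ is an optimal schedule, and so is track $i$ if the tail is empty. Accepting each interval of track $i$ that fits loses exactly $\gamma$.*
2. *A schedule containing $Z$ loses at least $\gamma$.*
3. *A schedule containing neither $Z$ nor the first piece of a track $h\ne i$ loses at least 1.*

*Proof.* Each track has value $T$ in the core. A core schedule without $Z$ lies in $[0,T)$. A core schedule with $Z$ contains no other last piece, so its other intervals lie in $[0,T-L+1)$. Their lengths are even, as is $T-L$, so they total at most $T-L$. Hence the core optimum is $T$.

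The three tails have optima $0$, $2L-2$ and $L$. Each track other than $i$ attains both the core optimum and the tail optimum. All trap intervals overlap $Z$, and the only nudge interval compatible with $Z$ has length $L-z$. This proves (1) and (2).

For (3), the core part of the schedule lies in $[0,T)$ but cannot cover it. Either it has no first piece, or its first piece ends at $L+2i$, where no interval starts. Its value is an integer, and so is at most $T-1$. ∎

All lengths lie in $[L-u,L+2u]$. Given $\Delta>1$ and $\varepsilon>0$, we scale time so that $k=L+2u$, and take $N$ so large that $k/(L-u)\le\Delta$ and $2L-2\ge(2-\varepsilon)k$.

Predictor $i$ marks $I_j$ if and only if $j\equiv i\pmod m$. In each block, the predictors then correspond bijectively to the tracks. Errors and losses add up over blocks.

If the number of blocks is bounded in advance, we can also fix $n$ in advance. Append one block with an empty tail, choosing its target so that the number of intervals becomes divisible by $m$. Then append disjoint groups of $m$ identical intervals of length $L$. This changes no error and does not reduce the loss.

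**Theorem 2.** *Let $m\ge2$, $\Delta>1$, $\eta\ge0$ and $\varepsilon>0$. Every deterministic algorithm loses at least $m\eta+(2-\varepsilon)(m-1)k$ on some input with lengths in $[k/\Delta,k]$ and $\eta^*\le\eta$. If $\eta=0$, one predictor is accurate. This holds even if $n$ and all bits are announced in advance.*

*Proof.* Choose $z\in(0,1]$ so that $\eta$ is an integer multiple of $z$. In each block, present the first $m$ intervals. Take as target the track whose first piece was accepted, or track 1 if none was. After the core, choose the tail as follows.

- **Case 1: $Z$ is rejected.** Use the empty tail.
- **Case 2: $Z$ is accepted.** Use a nudge of size $z$ if the target's predictor has so far accumulated error less than $\eta$. Otherwise use the trap.

Stop once the algorithm's loss reaches $W=m\eta+(m-1)(2L-2)$. By Lemma 4, each block costs the algorithm at least $z$, so there are at most $\lceil W/z\rceil$ blocks. Moreover, its loss is always at least the sum of the predictors' errors.

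A predictor's error exceeds $\eta$ only if it has been trapped, and it equals $\eta$ just before its first trap. So if the last untrapped predictor were about to be trapped, the errors would already sum to at least $W$, and we would have stopped. Hence some predictor is never trapped. If $\eta=0$, there are no nudges, and that predictor is accurate. ∎

When lengths vary widely, the linear dependence on $m$ survives even a multiplicative relaxation.

**Proposition 2.** *Let $\Delta\ge2$ and $1\le\alpha<\Delta$, and let the bits arrive online. If a deterministic algorithm satisfies $|\mathrm{Opt}|\le\alpha|\mathrm{Alg}|+b$ whenever some binary predictor is accurate, then $b\ge(m-1)(1-\alpha/\Delta)k$.*

*Proof.* Let $k=\Delta$ and $\delta=1/(2m)$. We play rounds in disjoint time ranges, and call a predictor a *survivor* if it was optimal in all earlier rounds. For $h=1,2,\dots$, present $[h\delta,1+h\delta)$, marked only by the $h$-th survivor. If the algorithm rejects all of these, every survivor remains optimal and $|\mathrm{Opt}|-\alpha|\mathrm{Alg}|$ grows by 1.

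If it accepts the $h$-th, finish the round with two intervals. The first is $[h\delta,\Delta+h\delta)$, marked by the survivors after $h$. The second is $[1+(h-1)\delta,\Delta+(h-1)\delta)$, marked by those before $h$. Both overlap the accepted interval. The optimum of the round is $\Delta$, and every survivor except the $h$-th attains it. So $|\mathrm{Opt}|-\alpha|\mathrm{Alg}|$ grows by $\Delta-\alpha$.

The difference therefore reaches $(m-1)(\Delta-\alpha)$ while a survivor remains. ∎

## 4 Plan-and-Switch Framework

We now turn to full predictions. Append an end marker to each predicted instance, and form the tree of all their prefixes. Let $m_v$ be the number of leaves below a node $v$.

Fix an internal node $v$, and let $r_v$ be its last release time, with $r_v=0$ at the root. For a schedule $S$ in the prefix $v$, put
$$t(S)=\max\{r_v,e(S)\}\in[r_v,r_v+k],\qquad\sigma(S)=t(S)-|S|.$$
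Thus $t(S)$ is the time from which $S$ can be continued, and $\sigma(S)$ is its idle time.

For a child $c$ of $v$, consider deterministic online strategies that act after the prefix $v$ and accept only intervals released at or after $t$. Define
$$V_c(t)=\min_{\text{strategies}}\ \max_{\text{leaves }X\text{ below }c}\big(|\mathrm{Opt}(X)|-\text{gain of the strategy on }X\big).$$
A strategy for $t$ can be used from a later time $t'$ by skipping the intervals released before $t'$. Observation 1(b) then gives
$$V_c(t)\le V_c(t')\le V_c(t)+(t'-t)+k\qquad(t\le t').\tag{1}$$

Let $G_c(S)=V_c(t(S))-|S|$. An algorithm sees the next symbol before it acts on it. So if it holds $S$ at $v$, the best loss it can guarantee is $\max_cG_c(S)$.

**Framework Plan-and-Switch.** While the input follows the tree, make the feasible decision that minimizes $\max_cG_c(S)$ at the node just reached. If the input leaves the tree, fall back after the longest prefix that lies in it. The values can be computed in polynomial time by backward induction over pairs of a node and an interval endpoint.

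Let $\lambda(v)=\min_S\max_cG_c(S)$, and let $\lambda=0$ at the leaves. The only schedule at the root is empty, so the loss on any predicted instance is at most $\lambda(\text{root})$.

Every schedule at a child $c$ arises from one at $v$ by a feasible decision, so $\min_SG_c(S)=\lambda(c)$. Let $S_c$ be a minimizer. By (1),
$$G_c(S)-\lambda(c)\le\begin{cases}|S_c|-|S|&\text{if }t(S)\le t(S_c),\\ k+\sigma(S)-\sigma(S_c)&\text{if }t(S)\ge t(S_c).\end{cases}\tag{2}$$

The next lemma finds one schedule that serves all children.

**Lemma 5.** *Suppose $v$ has at least two children, and let $a\ge b$ be the two largest values of $\lambda$ among them, counted with multiplicity. Then*
$$\lambda(v)\le\max\Big\{a,\ \frac{a+b}2+k\Big\}.$$

*Proof.* Raising $b$ to $a-2k$ if necessary does not change the bound. We may thus assume that $y=k-(a-b)/2$ lies in $[0,k]$. The bound to prove is then $a+y=b+2k-y$.

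Let $A$ be a child with $\lambda(A)=a$. Let $S^\circ$ minimize $\sigma$ among the schedules with $t(S)\le t(S_A)$.

Let $S\in\{S_A,S^\circ\}$. No schedule $S'$ with $t(S')\le t(S)$ has larger value than $S$, since it would have smaller $G_A$ or smaller $\sigma$, respectively. By Observation 1(a), every schedule at $v$ therefore has value at most $|S|+k$. Also, $t(S_c)\le t(S)$ implies $\sigma(S_c)\ge\sigma(S^\circ)$. Both cases of (2) now give
$$G_c(S)\le b+k+\sigma(S)-\sigma(S^\circ)\qquad\text{for all }c\ne A.$$

- **Case 1: $|S_A|-|S^\circ|\le y$.** Take $S^\circ$. Then $G_A(S^\circ)\le a+y$ by (2), and $G_c(S^\circ)\le b+k\le b+2k-y$ for $c\ne A$.
- **Case 2: $|S_A|-|S^\circ|>y$.** Take $S_A$. Since $t(S_A)-t(S^\circ)\le k$, we have $\sigma(S_A)-\sigma(S^\circ)\le k-y$. So $G_A(S_A)=a$, and $G_c(S_A)\le b+2k-y$ for $c\ne A$. ∎

For an integer $q\ge0$ and $2^q\le x\le2^{q+1}$, define
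$$\Lambda(x)=q-1+x/2^q.$$
This function is increasing and concave, and $\Lambda(2x)=\Lambda(x)+1$.

**Theorem 3.** *If one of $m$ full predictors is accurate, Plan-and-Switch loses at most $\Lambda(m)k$. On every input, it satisfies the bound of Lemma 3 with $\lambda=\Lambda(m)k$.*

*Proof.* We show that $\lambda(v)\le\Lambda(m_v)k$ by induction from the leaves. A node with one child has the same value as that child. At any other node, apply Lemma 5 and note that any two children $c,c'$ satisfy
$$\frac{\Lambda(m_c)+\Lambda(m_{c'})}2+1\le\Lambda\Big(\frac{m_c+m_{c'}}2\Big)+1\le\Lambda(m_v).$$
For robustness, let $\mathcal J$ in Lemma 3 be a predicted instance sharing the longest prefix with the input. ∎

### 4.1 Lower Bound

Let $k=1$ and $\delta=1/N$ for a large integer $N$. For $x\in[0,1]$, the *fork* $F(x)$ consists of the following intervals, in order of release:

- $N$ equal pieces of $[0,N)$;
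- $N$ equal pieces of $[0,N-1+x-\delta)$;
- the interval $Z=[N-\delta,N+1-\delta)$.

Its *quiet* ending adds nothing. Its *trap* ending adds $[N,N+1-2\delta)$ and $[N+1-2\delta,N+2-2\delta)$. All lengths lie in $[1-2\delta,1]$.

**Lemma 6.** *A schedule without $Z$ loses at least $x-2\delta$ under the quiet ending. A schedule with $Z$ loses at least $2-x-2\delta$ under the trap ending.*

*Proof.* Under the quiet ending, the second partition together with $Z$ has value $N+x-\delta$, while a schedule without $Z$ lies in $[0,N)$.

Under the trap ending, the first partition together with the trap has value $N+2-2\delta$. A schedule with $Z$ contains no trap interval, and its other intervals end by $N-1+x$. So its value is at most $N+x$. ∎

We *join* two families of instances $\mathcal F_1,\mathcal F_2$ as follows. A member of the join starts with $F(x)$. It continues either with the quiet ending and a member of $\mathcal F_1$, or with the trap ending and a member of $\mathcal F_2$. That member is translated to start after time $N+2$, so losses add. The join has $|\mathcal F_1|+|\mathcal F_2|$ members, which serve as the predictions.

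**Theorem 4.** *For all $m\ge1$, $\Delta>1$ and $\varepsilon>0$, there are $m$ predicted instances with lengths in $[k/\Delta,k]$ such that every deterministic algorithm loses at least $(\Lambda(m)-\varepsilon)k$ on one of them.*

*Proof.* We inductively construct a family of size $m$ that forces a loss of $\Lambda(m)-2(m-1)\delta$. For $m=1$, take the empty instance.

For $m\ge2$, join the families of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$, using
$$x=1-\frac{\Lambda(m_1)-\Lambda(m_2)}2\in[0,1].$$
The adversary chooses the quiet ending if $Z$ is rejected, and the trap otherwise. Since $\Lambda$ is linear between consecutive integers,
$$x+\Lambda(m_1)=2-x+\Lambda(m_2)=1+\Lambda(m/2)=\Lambda(m).$$
Lemma 6 completes the induction. Finally, take $N$ large. ∎

## 5 Randomized Setting

Randomization saves about a factor of two for full predictions and an exponential factor for binary ones.

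### 5.1 The Plan-and-Switch Framework

Define $\rho(1)=0$ and
$$\rho(m)=\max_{a\in\{1,\dots,m-1\},\ p\in[0,1]}\big\{p\,\rho(a)+(1-p)\,\rho(m-a)+2p(1-p)\big\}.$$
Taking $p=1$ shows that $\rho$ is non-decreasing. Taking $p=\frac12$ and $a=\lceil m/2\rceil$ gives $\rho(m)\ge\frac12\Lambda(m)$ by induction.

The binary entropy $h_2$ satisfies $4p(1-p)\le h_2(p)$ [16], and concavity of the logarithm gives $p\log_2a+(1-p)\log_2(m-a)+h_2(p)\le\log_2m$. Hence $\rho(m)\le\frac12\log_2m$ by induction, with equality at powers of two.

**Theorem 5.** *For every $\Delta>1$, the optimal expected loss with $m$ full predictors, one of them accurate, is $\rho(m)k$.*

*Proof.* **Upper bound.** For fixed predictions, the game is finite. By the minimax theorem, it suffices to fix a distribution on the predicted instances and bound the expected loss of the best deterministic algorithm. We discard instances of probability zero.

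In the definition of $V_c$, replace the maximum over leaves by the expectation conditioned on $c$. Put $\lambda(v)=\min_S\sum_c\pi_cG_c(S)$, where $\pi_c$ is the probability of $c$ given $v$. Then (1), the identity $\min_SG_c(S)=\lambda(c)$ and (2) hold as before.

If two children satisfy $t(S_c)\le t(S_{c'})$, adding the two cases of (2) gives
$$\big(G_{c'}(S_c)-\lambda(c')\big)+\big(G_c(S_{c'})-\lambda(c)\big)\le k+t(S_{c'})-t(S_c)\le2k.$$
Number the children, and choose $S=S_c$ with probability $\pi_c$. Averaging yields
$$\lambda(v)\le\sum_c\pi_c\lambda(c)+2k\sum_{c<c'}\pi_c\pi_{c'}.$$
So $\lambda(v)\le\rho(m_v)k$ follows by induction from the leaves, once we know that
$$\sum_c\pi_c\rho(m_c)+2\sum_{c<c'}\pi_c\pi_{c'}\le\rho\Big(\sum_cm_c\Big).\tag{3}$$

We prove (3) by induction on the number of children. It is trivial for one child. Otherwise let $p=\pi_1$, and let $\pi'_c=\pi_c/(1-p)$ for $c>1$. The left side is at most
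$$p\rho(m_1)+2p(1-p)+(1-p)\Big(\sum_{c>1}\pi'_c\rho(m_c)+2\sum_{1<c<c'}\pi'_c\pi'_{c'}\Big).$$
The bracket is at most $\rho(\sum_{c>1}m_c)$, and the definition of $\rho$ gives (3).

**Lower bound.** Let $k=1$, and let $a,p$ attain the maximum defining $\rho(m)$. By symmetry we may assume $p\ge\frac12$. Join the inductively constructed families of sizes $a$ and $m-a$, using $x=2(1-p)$. Choose the quiet ending with probability $p$, and sample the rest of the instance recursively.

Since $px=(1-p)(2-x)=2p(1-p)$, Lemma 6 shows that either decision on $Z$ loses at least $2p(1-p)-2\delta$ in expectation. By induction, every deterministic algorithm has expected loss at least $\rho(m)-2(m-1)\delta$. Yao's principle and $\delta\to0$ finish the proof. ∎

Falling back when the input leaves the tree gives robustness, exactly as in Theorem 3.

### 5.2 A Smooth Algorithm

We return to binary predictions and give two randomized rules for Trust-in-Turn. Both first draw independent exponential variables $X_1,\dots,X_m$ with mean $\beta>0$.

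**SmoothTrust.** Select the predictor that minimizes $D_i(j)-X_i$.

**RandomTrust.** Among the predictors with zero deficit, select the one with the largest $X_i$.

**Theorem 6.** *On every input, the expected loss of SmoothTrust is at most*
$$\Big(1+\frac{2k}\beta\Big)\big(\eta^*+\beta(H_m-1)\big).$$
*If $\eta^*=0$, the expected loss of RandomTrust is at most $2(H_m-1)k$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Put $M(j)=\min_i(D_i(j)-X_i)$, which is non-decreasing by Lemma 1. The term of phase $h$ in Lemma 2 is at most $M(j_h)-M(a_h-1)$. These terms therefore sum to at most $R=M(n+1)-M(0)$. Since $\mathbb E[\max_iX_i]=\beta H_m$,
$$\mathbb E[R]\le\eta^*-\beta+\beta H_m.$$

To count switches, pass from each deficit vector to the next by raising one coordinate at a time. This path does not depend on the coins, and $q-1$ is at most the number of changes of minimizer along it.

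Suppose coordinate $i$ is raised by $x$, and condition on all variables other than $X_i$. There is a number $\xi$ such that $i$ is the minimizer after a raise of $y$ exactly when $X_i>\xi+y$. So the minimizer changes with probability $\Pr[\xi<X_i\le\xi+x]$, and the minimum rises in expectation by $\int_\xi^{\xi+x}\Pr[X_i>y]\,dy$.

The density of $X_i$ at any $y$ is at most $\Pr[X_i>y]/\beta$. Summing over all raises gives $\mathbb E[q-1]\le\mathbb E[R]/\beta$, and Lemma 2 yields the first claim.

For the second, fix an input with $\eta^*=0$ and write $X_i=\beta Y_i$. For almost every $Y$, the two rules make the same selections once $\beta$ is small enough. Now let $\beta\to0$ and use bounded convergence. ∎

Proposition 1 makes RandomTrust robust.

If $k$ is known, choosing $\beta=2k/\varepsilon$ bounds the expected loss of SmoothTrust by $(1+\varepsilon)\eta^*+2(1+1/\varepsilon)(H_m-1)k$. In particular, we may use as predictors the two algorithms that SmoothMerge combines in [1]. These are Trust, which follows one prediction, and Greedy, which accepts whatever fits. We obtain
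$$\mathbb E|\mathrm{Alg}|\ge\max\{|\mathrm{Trust}|,|\mathrm{Greedy}|\}-\varepsilon|\mathrm{Opt}|-(1+1/\varepsilon)k.$$
The guarantee of SmoothMerge has no subtracted terms, but its coefficients on Trust and Greedy sum to at most 1.

### 5.3 Lower Bound

**Theorem 7.** *Let $m\ge2$, $\Delta>1$ and $\varepsilon>0$. Every randomized algorithm has expected loss at least $(2-\varepsilon)(H_m-1)k$ on some input with lengths in $[k/\Delta,k]$ and an accurate binary predictor. This holds even if $n$ and all bits are announced in advance.*

*Proof.* Use the blocks and bits of Section 3.1. Each block gets an independent uniform target. Independently, its tail is the trap with probability $p=1/(2L-2)$, and is empty otherwise.

Let $\tau$ be the number of blocks until $m-1$ distinct predictors have been trapped. We stop after $\min\{\tau,K\}$ blocks, for a large constant $K$, and pad as before. By Lemma 4, a predictor that was never trapped is accurate. While $s$ predictors are untrapped, a block traps one of them with probability $ps/m$. Hence
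$$\mathbb E[\tau]=\sum_{s=2}^m\frac m{ps}=m(2L-2)(H_m-1).$$

Fix a deterministic algorithm and the history before a block. The first $m$ intervals do not reveal the target, and at most one of them is accepted. So with probability at least $1/m$, the algorithm accepts no first piece of a non-target track.

On this event, rejecting $Z$ loses at least 1 by Lemma 4. Accepting $Z$ loses at least $p(2L-2)=1$ in expectation, because the tail has not yet been seen. Each block played thus costs at least $1/m$ in expectation.

The total expected loss is at least $\mathbb E[\min\{\tau,K\}]/m$, which tends to $(2L-2)(H_m-1)$ as $K\to\infty$. Taking $N$ and then $K$ large, Yao's principle gives the theorem. ∎

## 6 Conclusion

We determined the exact cost of not knowing which of $m$ predictors is accurate, for both prediction models of [1], with and without randomization. For deterministic algorithms, the cost is linear in $m$ with binary predictions and logarithmic with full predictions, even when all intervals have almost the same length.

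For imperfect predictors, our bounds are exact only for deterministic algorithms with binary predictions and a known error budget. We do not know the exact randomized loss when $\eta^*>0$, or the exact loss when each predicted instance may contain a few wrong intervals.
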